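# THE PIGEONHOLE BOOTSTRAP FOR ARBITRARY STATISTICS WITH NO DOMINANT ROW OR COLUMN

Claude

*Autonomous unpublished manuscript*

Resampling the rows and columns of a crossed data set gives a mildly conservative variance for the mean. The method is wanted for computations, such as biclustering, that may have no linearization and no limit law. We show that, in a precise sense, an average is the worst case. Let $\Pi$ be the proportion of resamples in which an arbitrary algorithm reports a given feature, where resamples contain a fraction $p$ of the rows and of the columns. We assume independent row, column and cell effects, combined in any way. We also assume that the largest change in $\Pi$ caused by omitting one row or column tends to zero in probability. Then the normal score of $\Pi$ is asymptotically a contraction of a normal variable with variance $p/(1-p)$, and this variance is sharp. Under these conditions, half-sample percentile intervals are asymptotically conservative at every level for the median of the median-bagged estimator. For the median of the resampled estimator itself, nominal 95% intervals have limiting coverage above 94.9999% under half-sampling, and 86.5% in the worst case under resampling with replacement. Bias is not corrected. We also give a finite sample inequality for statistics with bounded deletion effects, and we treat two biclustering statistics.

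**1. Introduction.** Ratings of films by customers and counts of words in documents come as large, irregular tables. Observations that share a row or a column are dependent, so resampling the cells gives a false impression of accuracy. McCullagh (2000) showed that no scheme in a broad class of resampling methods gets the variance of the grand mean exactly right. Owen (2007) studied the pigeonhole bootstrap, which resamples the rows and, independently, the columns. He showed that its variance errs mildly on the safe side, even for unbalanced and heteroscedastic data.

The mean was only a test case. Owen's stated goal was to rerun an elaborate method, such as the spectral biclustering of Dhillon (2001), on a handful of resamples and to trust the findings that recur. Later theory has mostly stayed close to averages. Owen and Eckles (2012) allow more factors. Davezies, D'Haultfœuille and Guyonvarch (2021) prove consistency for empirical processes and their smooth functionals. Menzel (2021) shows that even the law of a mean cannot be estimated uniformly consistently. Hounyo et al. (2026) and LeMinh (2026) obtain uniformly valid inferences for means and $U$-statistics.

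The results available for general algorithms all give something up. The jackknife is conservative for variances, but only in expectation [Lin, Lunde and Sarkar (2020)]. Subsampling needs a limit law and a vanishing sampling fraction [Lunde and Sarkar (2023)]. The method of Kuchibhotla, Balakrishnan and Wasserman (2024) needs about six independent pieces of data at the 95% level, and in a crossed design each piece holds about $1/36$ of the cells. Stability selection uses half-samples [Meinshausen and Bühlmann (2010), Shah and Samworth (2013)]. But for a finding that would appear in only half of all new half-samples, its assumption-free bound on the chance of appearing in every resample is $1/4$.

We show that for half-sampling the mean is the worst case, provided that no one row or column dominates. Let $\Pi$ be the proportion of resamples that show some feature, and let $p$ be the fraction of the rows and of the columns that a resample contains. Suppose that the largest change in $\Pi$ from omitting a single row or column tends to zero in probability. Then

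$$\Pi\approx\Phi(h(G)),\qquad G\sim N(0,1),\qquad 0\le h'\le\sqrt{p/(1-p)},$$

and an average attains the largest slope. Nothing else is assumed about the algorithm. The independent row, column and cell effects may combine in any way, and the pattern of missing cells is unrestricted.

Under this condition, half-sampling ($p=1/2$) has the following properties in large tables.

- A feature that would appear in at most half of all new half-samples appears in all of $B$ resamples with probability at most $1/(B+1)$. This extends the typical value theorem of Hartigan (1969), for the extreme subsample values, from symmetric location problems to general statistics.
- Percentile intervals are conservative at every level for the median of the median-bagged estimator.
- A nominal 95% percentile interval covers the median of the half-sample estimator with probability above 94.9999%.

Resampling with replacement has $p=1-e^{-1}$, and its worst-case coverage in the last statement is 86.5%. These intervals cover a population parameter when the estimator is asymptotically median unbiased for it. We do not remove bias.

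The ideas come from the theory of noise stability. The Gaussian counterpart of our theorem follows from Bakry and Ledoux (1996), and its consequence for convex functions from Borell (1985). Mossel, O'Donnell and Oleszkiewicz (2010) and Mossel (2010) transfer such Gaussian bounds to low influence functions on finite sets, with errors that depend on the smallest atom. Eldan, Wigderson and Wu (2023) give sharp related bounds on the discrete cube. In our problem the variable attached to a row has unbounded dimension, and Section 4.3 shows that low influence in the usual sense is not enough. We argue directly, using the induction of Bobkov (1997) with leave-one-out differences as the gradient. De, Mossel and Neeman (2016) use a similar induction on the cube.

Section 2 gives the model, and Section 3 gives the resampling schemes and the condition on dominance. Section 4 contains the main results. Section 5 applies them to biclustering, and Section 6 discusses their scope. The proof of Theorem 1 is in the Appendix.

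**2. Notation.** The table has rows $i=1,\dots,R$ and columns $j=1,\dots,C$. The indicator $Z_{ij}$ is 1 when $X_{ij}$ is observed. The row and column counts are $n_{i\bullet}$ and $n_{\bullet j}$, the largest of them is $n_{\max}$, and the number of observed cells is $N$.

The standard normal density and distribution function are $\varphi$ and $\Phi$. We write $z_\alpha=\Phi^{-1}(\alpha)$, and $G$ is always a standard normal variable. The Gaussian isoperimetric function is $I(x)=\varphi(\Phi^{-1}(x))$ for $0<x<1$, and $I(x)=0$ otherwise. It is concave on $[0,1]$, with $I'=-\Phi^{-1}$ and $I''=-1/I$ in the interior.

2.1. *Random effects model.* We suppose that

$$(Z_{ij},X_{ij})=\psi_{ij}(a_i,b_j,\varepsilon_{ij}),\tag{1}$$

where the $\psi_{ij}$ are measurable functions and all the $a_i$, $b_j$ and $\varepsilon_{ij}$ are independent. The effects may take values in any measurable spaces and need not be identically distributed. Model (1) includes the additive and outer product models of Owen (2007) with independent effects. The $Z_{ij}$ may be fixed, or random and informative.

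Rows and columns are both called entities, and we number them $k=1,\dots,n$, with $n=R+C$. Put

$$\xi_i=(a_i,\varepsilon_{i1},\dots,\varepsilon_{iC}),\qquad \xi_{R+j}=b_j.$$

We use only two facts about (1). The $\xi_k$ are independent, and a subtable that omits entity $k$ does not depend on $\xi_k$. Ordinary independent data are the special case $X_{ij}=a_i$.

2.2. *Features.* A feature is any measurable function $f$ of a resampled table with values in $[0,1]$. Usually it indicates an event, such as that an algorithm selects three clusters or that a statistic is at most $\theta$. For a randomized algorithm, $f$ is the probability of the event. The feature is specified without looking at the data.

Write $E_*$ and $P_*$ for averages over the resampling with the data held fixed. Plain $E$ and $P$ average over the data too. Define

$$\Pi=E_*f,\qquad \pi=E\Pi .$$

The bootstrap proportion $\Pi$ is observable. The number $\pi$ is the chance that the feature appears in a resample of a new data set.

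**3. Bootstrap methods.** Each scheme has a rate $p\in(0,1)$, and we put

$$\sigma^2=\frac{p}{1-p}.$$

Let $\mathcal H_\sigma$ be the set of nondecreasing functions $h:\mathbb R\to\mathbb R$ with Lipschitz constant at most $\sigma$.

Limits refer to a sequence of problems with $\min(R,C)\to\infty$. The model, the design and the algorithm may all change along the sequence.

3.1. *Thinning.* Entity $k$ is kept when $W_k=1$, where the $W_k$ are independent Bernoulli($p$) variables, independent of the data. For $p=1/2$ this is the double-or-nothing scheme of Owen and Eckles (2012). A feature is then a function $f(W,\xi)\in[0,1]$ that does not depend on $\xi_k$ when $W_k=0$.

3.2. *Exchangeable schemes.* The rows receive an exchangeable vector of nonnegative integer multiplicities. So do the columns, and the two vectors are independent of each other and of the data. Let $R^*$ and $C^*$ be the numbers of distinct rows and columns drawn. The scheme has rate $p$ if $R^*/R$ and $C^*/C$ both tend to $p$ in probability.

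*Half-sampling* draws $\lfloor R/2\rfloor$ rows and $\lfloor C/2\rfloor$ columns without replacement, as in the pigeonhole model of Cornfield and Tukey (1956). It has $p=1/2$ and $\sigma=1$. The pigeonhole bootstrap of Owen (2007) draws $R$ rows and $C$ columns with replacement. It has $p=1-e^{-1}$ and $\sigma^2=e-1$.

3.3. *Dominant entities.* For any of these schemes, define

$$\Pi_k=E_*(f\mid\text{entity }k\text{ is not drawn}),\qquad D_k=\Pi-\Pi_k,\qquad \Delta=\max_k|D_k|.$$

Up to scale, the $D_k$ are the jackknife-after-bootstrap values of Efron (1992). We call the feature *undominated* if $E\Delta\to0$, or equivalently if $\Delta\to0$ in probability. This condition restricts only the proportion $\Pi$. The output on any one resample may be very sensitive to the data.

**4. Bootstrap proportions and coverage.**

4.1. *The law of a bootstrap proportion.* We first fix the data and bound $\|D\|^2=\sum_kD_k^2$. The first inequality below is the stability bound for bagging of Soloff, Barber and Willett (2024). The second is a form of the level-one inequality of Khot et al. (2007).

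LEMMA 1. *Under thinning, $\|D\|\le\sigma/2$ and*

$$\|D\|^2\le\sigma^2I(\Pi)^2+\frac{\Delta}{1-p}.$$

PROOF. The variables $\chi_k=(W_k-p)/\sqrt{p(1-p)}$ are orthonormal with mean zero, and $E_*(f\chi_k)=D_k/\sigma$. The variance of $f$ is at most $1/4$, so Bessel's inequality gives the first claim.

For the second, we may assume $D\ne0$, so that $0<\Pi<1$. Put $V=\sum_kD_k\chi_k/\|D\|$. For a sum of independent centered variables with total variance one, the $L^1$ distance between its distribution function and $\Phi$ is at most the sum of the third absolute moments [Goldstein (2010)]. Here $E|\chi_k|^3\le1/\sqrt{p(1-p)}$, so the quantile coupling of $V$ and $G$ has

$$E_*|V-G|\le\frac{\Delta}{\|D\|\sqrt{p(1-p)}}.$$

Taking expectations in $(1\{G>-z_\Pi\}-f)(G+z_\Pi)\ge0$ gives $E_*(fG)\le I(\Pi)$. Therefore

$$\frac{\|D\|}{\sigma}=E_*\bigl((f-\tfrac12)V\bigr)\le I(\Pi)+\frac{\Delta}{2\|D\|\sqrt{p(1-p)}}.$$

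Multiply by $2\sigma\|D\|$ and use $2\sigma I(\Pi)\|D\|\le\sigma^2I(\Pi)^2+\|D\|^2$. □

Next we let the data vary. The following version of Bobkov's inequality holds for any independent variables. Its leading term has the Gaussian constant.

LEMMA 2. *Let $0<\eta<1/2$. Let $g,g_1,\dots,g_n$ be measurable functions of independent variables $\xi_1,\dots,\xi_n$, with values in $[\eta,1-\eta]$, where $g_k$ does not depend on $\xi_k$. Put $\omega(d)=|d|+d^2/\eta$. Then*

$$I(Eg)\le E\Bigl[\Bigl(I(g)^2+\sum_{k=1}^n\omega(g-g_k)^2\Bigr)^{1/2}\Bigr].$$

PROOF. Let $x,y\in[\eta,1-\eta]$ and $d=x-y$. By Taylor's theorem,

$$I(y)+I'(y)d=I(x)+\frac{d^2}{2I(\zeta)}$$

for some $\zeta$ between $x$ and $y$. Concavity and $I(0)=I(1)=0$ give $|I'(\zeta)|\le I(\zeta)/\eta$ and $I(\zeta)\ge2\eta\varphi(0)\ge\eta/2$. In particular, $I(x)\le I(\zeta)(1+|d|/\eta)$. Squaring the display gives

$$\bigl(I(y)+I'(y)d\bigr)^2\le I(x)^2+d^2+\frac{|d|^3}{\eta}+\frac{d^4}{\eta^2}\le I(x)^2+\omega(d)^2.\tag{2}$$

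Let $E_k$ denote expectation given $\xi_1,\dots,\xi_k$, and put

$$Q_k=\Bigl(I(E_kg)^2+\sum_{l\le k}\omega\bigl(E_k(g-g_l)\bigr)^2\Bigr)^{1/2}.$$

Apply (2) with $x=E_kg$ and $y=E_kg_k=E_{k-1}g_k$. Because $y$ does not involve $\xi_k$, and a concave function lies below its tangents,

$$E_{k-1}\sqrt{I(x)^2+\omega(x-y)^2}\ \ge\ I(y)+I'(y)(E_{k-1}g-y)\ \ge\ I(E_{k-1}g).$$

For $l<k$, convexity of $\omega$ gives $E_{k-1}\omega(E_k(g-g_l))\ge\omega(E_{k-1}(g-g_l))$. Jensen's inequality for the Euclidean norm now gives $E_{k-1}Q_k\ge Q_{k-1}$. Hence $EQ_n\ge Q_0=I(Eg)$. □

Lemma 1 says that $\Phi^{-1}(\Pi)$ has a leave-one-out gradient of length at most about $\sigma$. Lemma 2 converts a gradient bound into a comparison with the normal law. Together they give the main result.

THEOREM 1. *Let $\xi_1,\dots,\xi_n$ be any independent variables, and let $f$ be any feature under thinning at rate $p$. Suppose that $E\Delta\le\delta$, where $\delta>0$. Then there are $h\in\mathcal H_\sigma$ and, on an extension of the probability space, a standard normal $G$ such that*

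$$E\bigl|\Pi-\Phi(h(G))\bigr|\le K_p\,\delta^{1/9}.$$

*The constant $K_p$ depends only on $p$ and is bounded on compact subsets of $(0,1)$.*

PROOF. See the Appendix.

To adjust Lipschitz constants we use the following consequence of the mean value theorem:

$$\sup_x|\Phi(x)-\Phi(rx)|\le r^{-1}-1,\qquad 0<r\le1.\tag{3}$$

THEOREM 2. *Under model (1), let an undominated feature be resampled by thinning, or by an exchangeable scheme, at rate $p$. Then there are $h\in\mathcal H_\sigma$, varying along the sequence, and couplings with $G$ such that $E|\Pi-\Phi(h(G))|\to0$. Every subsequential limit in law of $\Pi$ is $0$, or $1$, or $\Phi(h(G))$ for a fixed $h\in\mathcal H_\sigma$.*

PROOF. For thinning, the first claim follows from Theorem 1. We reduce an exchangeable scheme to that case. Let $p'>p$ tend to $p$ slowly enough that an independent $\mathrm{Bin}(R-1,p')$ variable is at least $R^*$ with probability tending to one, and likewise for the columns.

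Thin at rate $p'$. Independently, generate the list of the $R^*$ positive row multiplicities, and assign them uniformly at random to distinct rows that survived the thinning. Do the same for the columns. Evaluate $f$ on the result, recording $0$ if too few rows or columns survived. Averaging over the extra randomness gives a feature $\tilde f(W,\xi)$ for thinning.

Given the lists and a successful assignment, the positions of the multiplicities are uniformly distributed, as in the original scheme. Given also that $W_i=0$ for a row $i$, they are uniform among the positions that avoid row $i$. The original scheme, conditioned to omit row $i$, has this same law given the lists. That conditioning reweights the law of the lists by $(1-R^*/R)/E(1-R^*/R)$, which tends to 1 in $L^1$. Columns are treated alike.

It follows that $\tilde\Pi-\Pi$ and all the $\tilde\Pi_k-\Pi_k$ are bounded in absolute value by one nonrandom sequence that tends to zero. Apply Theorem 1 to $\tilde f$, and rescale $h$ using (3).

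For the last claim, pass to a further subsequence. Either $h(0)\to\pm\infty$, and the limit is 1 or 0, or $h$ converges locally uniformly by the Arzelà–Ascoli theorem. □

4.2. *Coverage.* Fix $0<\alpha<1/2$. Let $c_\alpha$ be the largest root of

$$\Phi(\sqrt p\,c)=\tfrac12+\alpha\,\Phi(z_\alpha/\sigma+c).\tag{4}$$

The left side is the smaller at $c=0$ and the larger for all large $c$. So $c_\alpha$ exists and is positive. Put

$$e_\alpha=\Phi(z_\alpha/\sigma+c_\alpha)+\Phi(z_\alpha/\sigma-c_\alpha).$$

The probability that an indicator feature appears in all of $B$ resamples is $E\Pi^B$.

COROLLARY 1. *Assume the conditions of Theorem 2, and fix an integer $B\ge1$.*

(a) *If $\limsup\pi\le\pi_0$, where $0<\pi_0<1$, then*

$$\limsup E\Pi^B\le E\Bigl[\Phi\Bigl(\frac{z_{\pi_0}}{\sqrt{1-p}}+\sigma G\Bigr)^B\Bigr].$$

*For $p=\pi_0=1/2$ the bound is $1/(B+1)$.*

(b) *If $\liminf P(\Pi\ge1/2)\ge1/2$, then $\limsup P(\Pi\le\alpha)\le\Phi(z_\alpha/\sigma)$.*

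(c) *If $\liminf\pi\ge1/2$, then $\limsup P(\Pi\le\alpha)\le\Phi(z_\alpha/\sigma+c_\alpha)$. If $\pi\to1/2$, then*

$$\limsup P(\Pi\le\alpha\text{ or }\Pi\ge1-\alpha)\le e_\alpha.$$

PROOF. Pass to a subsequence along which $\Pi$ converges in law. The limits 0 and 1 either contradict the hypothesis or satisfy the conclusion trivially. The events involved are closed, so by the portmanteau theorem it suffices to treat $U=\Phi(h(G))$ with $h\in\mathcal H_\sigma$. Now write $\pi=EU$.

(a) Let $h_0(z)=z_\pi/\sqrt{1-p}+\sigma z$ and $U_0=\Phi(h_0(G))$. Since $1+\sigma^2=1/(1-p)$, we have $EU_0=\pi$. The function $h_0-h$ is continuous and nondecreasing, and the means agree, so it vanishes at some point $y$. Put $u=\Phi(h(y))$. Both $U_0-U$ and $U-u$ are nonnegative for $G\ge y$ and nonpositive for $G\le y$. Hence

$$U_0^B-U^B\ge BU^{B-1}(U_0-U)\ge Bu^{B-1}(U_0-U).$$

The right side has mean zero, and $EU_0^B$ increases with $\pi$. When $p=\pi=1/2$, the variable $U_0$ is uniform.

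(b) We have $P(h(G)\ge0)\ge1/2$, so $h(0)\ge0$. Therefore $h(z)>z_\alpha$ for all $z>z_\alpha/\sigma$.

(c) The set $\{h\le z_\alpha\}$ is not the whole line, because $\pi>\alpha$. If it is not empty, write it as $(-\infty,z_\alpha/\sigma+c]$. To the right of this set, $h(z)\le\sigma(z-c)$. Thus

$$\tfrac12\le\pi\le\alpha\,\Phi(z_\alpha/\sigma+c)+E\Phi(\sigma(G-c))=\alpha\,\Phi(z_\alpha/\sigma+c)+1-\Phi(\sqrt p\,c).$$

This forces $c\le c_\alpha$ and proves the first bound.

Now let $\pi=1/2$ and $w=-z_\alpha/\sigma$. The set $\{|h|<-z_\alpha\}$ is an interval of length at least $2w$. Its left end is at most $-w+c_\alpha$, and by symmetry its right end is at least $w-c_\alpha$. So it contains $(c-w,c+w)$ for some $|c|\le c_\alpha$. The normal probability outside that interval increases with $|c|$ and is at most $e_\alpha$. □

Let $T$ be a real statistic computed on a resample, with bootstrap quantiles $q_u=\inf\{t:P_*(T\le t)\ge u\}$. The percentile interval is $[q_\alpha,q_{1-\alpha}]$. We call $q_{1/2}$ the median-bagged estimator. It is a function of the whole data set.

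COROLLARY 2. *Under model (1), use thinning or an exchangeable scheme at rate $p$. Let $\theta$ be nonrandom, possibly varying along the sequence. Suppose that the features $1\{T\le\theta\}$ and $1\{T\ge\theta\}$ are undominated.*

(a) *If $\theta$ is a median of $q_{1/2}$, then the percentile interval covers $\theta$ with probability at least $1-2\Phi(z_\alpha/\sigma)-o(1)$. For half-sampling this is $1-2\alpha-o(1)$.*

(b) *If $P(T\le\theta)\to1/2$, then the percentile interval covers $\theta$ with probability at least $1-e_\alpha-o(1)$. For half-sampling, the range of $B$ resampled values covers $\theta$ with probability at least $(B-1)/(B+1)-o(1)$.*

PROOF. Let $\Pi=P_*(T\le\theta)$ and $\Pi'=P_*(T\ge\theta)$. In case (a), each of these is at least $1/2$ with probability at least $1/2$. A miss requires $\Pi\le\alpha$ or $\Pi'\le\alpha$, so Corollary 1(b) applies.

In case (b), a miss requires $\Pi\le\alpha$ or $\Pi\ge1-\alpha$, so Corollary 1(c) applies. The range misses with probability at most $E\Pi^B+E(1-\Pi)^B$, and Corollary 1(a) bounds each term. □

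The correction $c_\alpha$ is very small. To bound it, replace the right side of (4) by $1/2+\alpha$, solve for $c$, substitute that bound on the right, and repeat. For half-sampling with $\alpha=0.025$, the successive bounds are $0.089$, $0.0028$ and $0.0023$. The same calculation gives the other entries below.

| Scheme | Nominal level | $c_\alpha$ is below | $1-e_\alpha$ exceeds |
|---|---|---|---|
| Half-sampling | 95% | 0.0023 | 94.9999% |
| With replacement | 95% | 0.0055 | 86.5% |
| With replacement | 99% | 0.0005 | 95.0% |

4.3. *Sharpness.* The slope $\sigma$ cannot be reduced, and the condition on dominance cannot be dropped.

THEOREM 3. *Let $X_{ij}=a_i$ in a complete table, with the $a_i$ independent and uniform on $(-1,1)$.*

(a) *Use any exchangeable scheme of rate $p$, and let $T$ be the average of $a_i$ over the distinct rows drawn. Then $1\{T\le0\}$ is undominated, $\pi\to1/2$, and $\Pi\to\Phi(\sigma G)$ in law.*

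(b) *Use half-sampling with $R$ even. Let $T$ be the largest entry drawn, and let $\theta$ be its median. Then $1\{T\le\theta\}$ has $\pi=1/2$, but $P(\Pi=1)=1/4$.*

PROOF. (a) Given $R^*$, the distinct rows form a simple random sample. Their average has conditional mean $\bar a$ and conditional variance $(1+o_P(1))/(3R\sigma^2)$. The central limit theorem of Hájek (1960) for such averages holds uniformly over populations in $[-1,1]$ with variance bounded away from zero. Hence

$$\Pi=\Phi\bigl(-\sigma\sqrt{3R}\,\bar a\bigr)+o_P(1).$$

Deleting a row changes $\sqrt R\,\bar a$ by $O(R^{-1/2})$, so the same formula holds for all the $\Pi_i$, uniformly in $i$. Deleting a column has no effect. Finally, $\sqrt{3R}\,\bar a$ is asymptotically standard normal.

(b) We have $P(a_1\le\theta)^{R/2}=1/2$. All $R$ values are therefore at most $\theta$ with probability $1/4$. □

For half-sampling, the statistic in (a) is the grand mean. For resampling with replacement, its nominal 95% interval has limiting coverage $1-2\Phi(z_{0.025}/\sqrt{e-1})\doteq86.5\%$, which matches the table.

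The quantity $E[\Phi(\sigma G)^B]$ is an orthant probability for $B$ normal variables with common correlation $p$. For $B\ge2$ it increases strictly with $p$. Thus an exchangeable scheme satisfies the limiting bound $1/(B+1)$ for every undominated feature with $\pi\to1/2$ *if and only if* $p\le1/2$.

In (b), redrawing any one $a_i$ changes the feature with probability $O(1/R)$. Every entity therefore has low influence in the usual sense. It matters that the maximum in $E\Delta$ is inside the expectation.

4.4. *A finite sample inequality.* When deletion effects have a known bound, there is also a statement with no error term. It concerns the mean of $T$ and uses the bootstrap Laplace transform. The induction is like the one used for reverse hypercontractive inequalities [Mossel, Oleszkiewicz and Sen (2013)].

THEOREM 4. *Use thinning with $p\le1/2$. Let $T(W,\xi)$ be bounded and not depend on $\xi_k$ when $W_k=0$. Suppose that changing one $W_k$ from 0 to 1 never lowers $T$ by more than $\tau\ge0$. If $t>0$ is fixed and $t\tau\le\log((1-p)/p)$, then*

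$$E\Bigl[\frac1{E_*e^{-t(T-ET)}}\Bigr]\le1.$$

*Hence $ET\ge-t^{-1}\log E_*e^{-tT}-t^{-1}\log(1/\alpha)$ with probability at least $1-\alpha$.*

PROOF. The function $\Lambda(u)=1/(1-p+pe^{-u})$ is a scaled logistic curve, concave for $u\ge\log(p/(1-p))$. Jensen's inequality gives $\Lambda(u)\le e^{pu}$.

Let $T_k$ be the expectation of $T$ given $(W_l,\xi_l)_{l\le k}$, and put $S_k=1/E_*e^{-tT_k}$. We may write $T_k=A+W_kY$. Here $A$ involves neither $W_k$ nor $\xi_k$, and $Y\ge-\tau$ does not involve $W_k$. Averaging over $W_k$ shows that $S_k$ is the harmonic mean, over $W_1,\dots,W_{k-1}$, of $e^{tA}\Lambda(tY)$. Averaging that quantity over $\xi_k$ alone gives

$$E_{\xi_k}\bigl(e^{tA}\Lambda(tY)\bigr)\le e^{tA}\Lambda(tE_{\xi_k}Y)\le e^{t(A+pE_{\xi_k}Y)}=e^{tT_{k-1}}.$$

The harmonic mean is concave and increasing in its arguments, so $E_{\xi_k}S_k\le S_{k-1}$. Thus $ES_n\le S_0=e^{tET}$. The confidence bound follows from Markov's inequality. □

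For example, let the $Z_{ij}$ be fixed, let $0\le X_{ij}\le1$, and let $\mu$ be the expected grand mean. Then $T=\sum_{ij}W_iW_{R+j}Z_{ij}(X_{ij}-\mu)$ has mean zero, and we may take $\tau=n_{\max}$. The values of $\mu\in[0,1]$ for which $E_*e^{-tT}>\alpha$ form a confidence set of level at least $1-\alpha$. This holds under (1) for every design and every table size.

**5. Biclustering examples.** The condition on dominance can be replaced by a bound on the effect of one entity, if we widen the intervals slightly. Call two half-samples of the same data *neighbors* if they differ by the exchange of one row or one column.

THEOREM 5. *Use half-sampling under model (1). Suppose that half-samples are classed as good or bad, with $P(\mathrm{bad})\to0$, and that $T$ differs by at most $\tau$ between good neighbors. Let $s>0$, where $s$ and $\tau$ are nonrandom and $\tau/s\to0$. Extend each interval by $s$ at both ends. Then the conclusion of Corollary 2(a) holds for any median $\theta$ of $q_{1/2}$, and those of Corollary 2(b) hold for any median $\theta$ of $T$.*

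PROOF. For nonrandom $t$, let $f_t=\min(1,\max(0,(t+s-T)/s))$. Take a uniform half-sample containing entity $k$, and exchange $k$ for a random omitted entity of the same kind. The result is a uniform half-sample omitting $k$. Entity $k$ is drawn with probability between $1/3$ and $1/2$. So for $f_t$,

$$\Delta\le\tau/s+5P_*(\mathrm{bad}).$$

Thus $f_t$ and $1-f_t$ are undominated.

For (a), repeat the proof of Corollary 2(a) with the features $f_\theta$ and $1-f_{\theta-s}$. For (b), we have $Ef_{\theta-s}\le1/2\le Ef_\theta$, so $Ef_t=1/2$ for some $t\in[\theta-s,\theta]$. This feature satisfies $1\{T\le\theta-s\}\le f_t\le1\{T\le\theta+s\}$. Use it in the proof of Corollary 2(b). □

5.1. *Least squares biclustering in an unbalanced design.* Let the $Z_{ij}$ be fixed, with $n_{\max}/N\to0$, and let $0\le X_{ij}\le1$. Partition the rows and the columns of a half-sample into at most given numbers of groups, and fit one constant per block. Let $S$ be the smallest residual sum of squares, and put $T=S/N^*$, where $N^*$ counts the observed cells drawn.

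An exchange alters each of $S$ and $N^*$ by at most $n_{\max}$, and $0\le S\le N^*$. Call a half-sample good if $N^*\ge N/8$. Then we may take $\tau=16n_{\max}/N$.

Cells that share neither a row nor a column have nonpositively correlated inclusion indicators. So the variance of $N^*$ is at most $\sum_in_{i\bullet}^2+\sum_jn_{\bullet j}^2\le2Nn_{\max}$. Since $EN^*/N\to1/4$, bad samples have vanishing probability.

Theorem 5 therefore applies whenever $s\gg n_{\max}/N$. No true block structure is required, and the best partition need not be unique.

5.2. *Spectral biclustering.* Let the entries lie in $[0,1]$, with zeros in empty cells. For an $r\times c$ table with row sums $d_i$ and column sums $e_j$, Dhillon (2001) forms $M_{ij}=X_{ij}/\sqrt{d_ie_j}$. Let this matrix have singular values $1=\lambda_1\ge\lambda_2\ge\cdots$, with left and right singular vectors $u_l$ and $v_l$. Row $i$ is placed at the point $(u_{li}/\sqrt{d_i})_{l\le\ell}$, and the points are clustered. The first coordinate can be taken to be constant, so including it changes no distances.

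Suppose that we ask whether two particular rows, labeled $0$ and $0'$, belong together. We hold their row effects fixed, attach their cell errors to the column variables $\xi_{R+j}$, and append both rows to every half-sample. The two facts in Section 2.1 still hold. The scaled squared distance between the two rows is

$$T=rc\sum_{l\le\ell}\Bigl(\frac{u_{l0}}{\sqrt{d_0}}-\frac{u_{l0'}}{\sqrt{d_{0'}}}\Bigr)^2.$$

Fix $\gamma\in(0,1)$, and let $\kappa\in(0,1]$ vary along the sequence. Call a half-sample good if

$$\min_id_i\ge\gamma c,\qquad\min_je_j\ge\gamma r,\qquad\lambda_\ell^2\ge\gamma,\qquad\lambda_\ell^2-\lambda_{\ell+1}^2\ge\kappa.\tag{5}$$

LEMMA 3. *Between good neighbors, $T$ differs by $O(1/(\kappa\min(r,c)))$, with a constant that depends only on $\gamma$.*

PROOF. Let $A$ be $M^{\mathsf T}M$ or $MM^{\mathsf T}$, and let $J$ project onto its $\ell$ leading eigenvectors. Put $F(A)=J(AJ+\mathrm{Id}-J)^{-1}$. The matrix being inverted has eigenvalues at least $\gamma$. For two such matrices, the theorem of Davis and Kahan (1970) gives $\|J-J'\|\le2\|A-A'\|/\kappa$ in operator norm. Hence $\|F(A)\|\le1/\gamma$ and

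$$\|F(A)-F(A')\|=O(\|A-A'\|/\kappa).$$

Let $x_j=\sqrt{rc/e_j}\,(X_{0j}/d_0-X_{0'j}/d_{0'})$, so that $\|Mx\|\le\|x\|=O(1)$. From $u_l=Mv_l/\lambda_l$ we obtain

$$T=x^{\mathsf T}F(M^{\mathsf T}M)\,x=\|F(MM^{\mathsf T})\,Mx\|^2.$$

Suppose that a row is exchanged. Each entry of $M^{\mathsf T}M$ is a sum of $r$ terms of size $O(1/(rc))$. One term is replaced, and the others are multiplied by $1+O(1/r)$. So $M^{\mathsf T}M$ changes by $O(1/r)$ in norm, as does $x$. The first formula for $T$ gives the bound.

Suppose that a column is exchanged. In the same way, $MM^{\mathsf T}$ changes by $O(1/c)$. Each entry of $Mx$ is a difference of two sums of $c$ terms of size $O(r^{-1/2}c^{-1})$. In each sum one term is replaced, and the others are multiplied by $1+O(1/c)$. So $Mx$ changes by $O(1/c)$ in norm, and the second formula gives the bound. □

If (5) holds with probability tending to one, Theorem 5 applies with any $s\gg1/(\kappa\min(R,C))$. The table must be dense. But the widening can tend to zero as soon as the spectral gap is much larger than $1/\min(R,C)$, and the embedding need not converge to anything.

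**6. Discussion.**

6.1. *Other layouts.* Theorems 1 and 4 do not use the two-way structure. They apply to arrays with more factors, and to networks in which nodes are resampled. One attaches each independent interaction effect to any one of the entities that it involves. A few very large entities, chosen in advance, can be conditioned on and kept in every resample, as in Section 5.2.

6.2. *Checking for dominance.* The proportion $\Pi_k$ can be estimated from those resamples that happened to omit entity $k$, so $\Delta$ can be examined without further runs of the algorithm. A small observed value is not a proof that $E\Delta$ is small. In Theorem 3(b), $\Delta=0$ on the very event where $\Pi=1$.

For the discrete labels produced by Dhillon's final $k$-means step, and for his method on sparse tables, we have not verified the condition. There it remains an assumption. The exponent $1/9$ in Theorem 1 is unlikely to be the best, and that bound is not meant for numerical use.

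6.3. *Bias.* Our results describe the behavior of an algorithm over repeated data sets. An algorithm that makes the same mistake on every data set will make it on the resamples too. Corollary 2(b) turns asymptotic median unbiasedness into coverage of a parameter, with no need for a rate of convergence or a limit law. We do not settle the question in Owen (2007) of when the bootstrap bias follows the sampling bias.

## APPENDIX: PROOF OF THEOREM 1

Implied constants depend only on $p$ and are bounded on compact subsets of $(0,1)$. We may assume that $\delta$ is below a small constant, since otherwise $h=0$ works with a large $K_p$. Put

$$\eta=\delta^{1/4},\qquad L=2\sqrt{\log(1/\eta)},$$

so that $L\ge1$ and $\varphi(L)\le\eta^2$. Because $I'=-\Phi^{-1}$, the function $\max(I,\varphi(L))$ has Lipschitz constant $L$ on $\mathbb R$. Therefore

$$|I(x)-I(y)|\le L|x-y|+\eta^2\qquad\text{for all real }x,y.\tag{6}$$

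Let $Y=\Pi+\eta G'$, where $G'$ is an independent standard normal variable. Its distribution function $H$ is smooth and has a positive derivative. We first obtain a differential inequality for $H$ and then integrate it.

*The differential inequality.* Fix $a\in\mathbb R$, and put $\rho=\eta^{-1}\varphi((a-\Pi)/\eta)$. Then $H'(a)=E\rho$ and $\rho\le1/\eta$. Define

$$\Gamma(x)=\eta+(1-2\eta)\,\Phi\Bigl(\frac{a-x}{\eta}\Bigr),\qquad g=\Gamma(\Pi),\qquad g_k=\Gamma(\Pi_k).$$

The variable $\Pi_k$ does not depend on $\xi_k$, so Lemma 2 applies to these functions.

Since $g$ is within $\eta$ of $\Phi((a-\Pi)/\eta)$, inequality (6) gives

$$I(g)\le\eta\rho+2L\eta,\qquad I(H(a))\le I(Eg)+2L\eta.\tag{7}$$

We have $|\Gamma'(\Pi)|\le\rho$, and everywhere $|\Gamma'|\le\eta^{-1}$ and $|\Gamma''|\le\eta^{-2}$. So $|g-g_k|$ is at most $|D_k|/\eta$, and also at most $\rho|D_k|+\eta^{-2}D_k^2$. It follows that

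$$\omega(g-g_k)\le(\rho+2\eta^{-3}\Delta)\,|D_k|.$$

By Lemma 1, $\|D\|\le\sigma/2$ and

$$\|D\|\le\sigma I(\Pi)+\sqrt{\frac{\Delta}{1-p}}\le\sigma I(\Pi)+\eta+\frac{\Delta}{(1-p)\eta}.$$

Therefore

$$\Bigl(\sum_k\omega(g-g_k)^2\Bigr)^{1/2}\le\rho\bigl(\sigma I(\Pi)+\eta\bigr)+O(\eta^{-3}\Delta).\tag{8}$$

Now $\eta^{-3}E\Delta\le\eta$. Lemma 2, together with (7) and (8), gives

$$I(H(a))\le E\bigl[\rho\bigl(\sigma I(\Pi)+2\eta\bigr)\bigr]+O(L\eta).$$

If $|a-\Pi|\le L\eta$, then $I(\Pi)\le I(a)+2L^2\eta$ by (6). Otherwise $\rho\le\varphi(L)/\eta\le\eta$. Take $\beta$ to be a sufficiently large constant multiple of $L\sqrt\eta$. Then for every real $a$,

$$I(H(a))\le\bigl(\sigma I(a)+\beta^2\bigr)H'(a)+\beta^2.\tag{9}$$

Here $\beta=O(\delta^{1/8}\sqrt{\log(1/\delta)})=O(\delta^{1/9})$.

*Integration.* For small $\delta$ there is $m\ge1$ with $\varphi(m)=\beta$, and then $\Phi(-m)\le\beta$. Let $y(z)=H^{-1}(\Phi(z))$. Suppose that $|z|\le m$ and $\Phi(-m)\le y(z)\le\Phi(m)$. Then $\varphi(z)\ge\beta$ and $I(y(z))\ge\beta$, so (9) with $a=y(z)$ gives

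$$(1-\beta)\varphi(z)\le(\sigma+\beta)\,I(y(z))\,H'(y(z)).$$

At such points,

$$\frac{d}{dz}\Phi^{-1}(y(z))=\frac{\varphi(z)}{I(y(z))\,H'(y(z))}\le\sigma_1,\qquad\text{where }\sigma_1=\frac{\sigma+\beta}{1-\beta}.$$

Define $h_1(z)$ by truncating $z$ to $[-m,m]$, applying $y$, truncating the result to $[\Phi(-m),\Phi(m)]$, and applying $\Phi^{-1}$. The last display shows that $h_1\in\mathcal H_{\sigma_1}$.

The variable $G=\Phi^{-1}(H(Y))$ is standard normal, and $y(G)=Y$. On the event $|G|\le m$, the variable $\Phi(h_1(G))$ is $Y$ truncated to $[\Phi(-m),\Phi(m)]$. Since $0\le\Pi\le1$, it is then within $\eta|G'|+\beta$ of $\Pi$. Also $P(|G|>m)\le2\beta$. Thus

$$E|\Pi-\Phi(h_1(G))|\le\eta+3\beta.$$

Finally, put $h=(\sigma/\sigma_1)h_1$, which belongs to $\mathcal H_\sigma$. By (3), replacing $h_1$ by $h$ adds at most $\sigma_1/\sigma-1=O(\beta)$ to the error. The total is $O(\delta^{1/9})$. □

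## REFERENCES

BAKRY, D. and LEDOUX, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* **123** 259–281.

BOBKOV, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.* **25** 206–214.

BORELL, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* **70** 1–13.

CORNFIELD, J. and TUKEY, J. W. (1956). Average values of mean squares in factorials. *Ann. Math. Statist.* **27** 907–949.

DAVEZIES, L., D'HAULTFŒUILLE, X. and GUYONVARCH, Y. (2021). Empirical process results for exchangeable arrays. *Ann. Statist.* **49** 845–862.

DAVIS, C. and KAHAN, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7** 1–46.

DE, A., MOSSEL, E. and NEEMAN, J. (2016). Majority is stablest: Discrete and SoS. *Theory Comput.* **12**, Article 4.

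DHILLON, I. S. (2001). Co-clustering documents and words using bipartite spectral graph partitioning. In *Proc. Seventh ACM SIGKDD Conference* 269–274.

EFRON, B. (1992). Jackknife-after-bootstrap standard errors and influence functions. *J. Roy. Statist. Soc. Ser. B* **54** 83–127.

ELDAN, R., WIGDERSON, A. and WU, P. (2023). An optimal "it ain't over till it's over" theorem. In *Proc. 55th ACM Symposium on Theory of Computing*.

GOLDSTEIN, L. (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* **38** 1672–1689.

HÁJEK, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* **5** 361–374.

HARTIGAN, J. A. (1969). Using subsample values as typical values. *J. Amer. Statist. Assoc.* **64** 1303–1317.

HOUNYO, U., LIN, J., SONG, X. and WANG, H. (2026). Uniform inference for two-way clustered data. arXiv:2611.16584.

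KHOT, S., KINDLER, G., MOSSEL, E. and O'DONNELL, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* **37** 319–357.

KUCHIBHOTLA, A. K., BALAKRISHNAN, S. and WASSERMAN, L. (2024). The HulC: Confidence regions from convex hulls. *J. Roy. Statist. Soc. Ser. B* **86** 586–622.

LEMINH, T. (2026). Uniform inference for $U$-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.

LIN, Q., LUNDE, R. and SARKAR, P. (2020). On the theoretical properties of the network jackknife. In *Proc. 37th International Conference on Machine Learning*.

LUNDE, R. and SARKAR, P. (2023). Subsampling sparse graphons under minimal assumptions. *Biometrika* **110** 15–32.

MCCULLAGH, P. (2000). Resampling and exchangeable arrays. *Bernoulli* **6** 285–301.

MEINSHAUSEN, N. and BÜHLMANN, P. (2010). Stability selection. *J. Roy. Statist. Soc. Ser. B* **72** 417–473.

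MENZEL, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* **89** 2143–2188.

MOSSEL, E. (2010). Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.* **19** 1713–1756.

MOSSEL, E., O'DONNELL, R. and OLESZKIEWICZ, K. (2010). Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.* **171** 295–341.

MOSSEL, E., OLESZKIEWICZ, K. and SEN, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* **23** 1062–1097.

OWEN, A. B. (2007). The pigeonhole bootstrap. *Ann. Appl. Stat.* **1** 386–411.

OWEN, A. B. and ECKLES, D. (2012). Bootstrapping data arrays of arbitrary order. *Ann. Appl. Stat.* **6** 895–927.

SHAH, R. D. and SAMWORTH, R. J. (2013). Variable selection with error control: Another look at stability selection. *J. Roy. Statist. Soc. Ser. B* **75** 55–80.

SOLOFF, J. A., BARBER, R. F. and WILLETT, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* **25**.
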